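# Non-universal exponents at the ergodic transition of a continuous double auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous double auction of Radivojević, Anselmi and Scalas is driven by two $M/M/1$ queues and loses ergodicity when their load $\rho$ reaches 1. We study the price at this transition, for an unbounded price range, equal loads, and two natural rules for placing orders when one side of the book is empty. We prove that there is an exponent $H$ such that the price moves by $t^{H+o(1)}$ at $\rho=1$, and its diffusion coefficient vanishes as $(1-\rho)^{2-4H+o(1)}$ when $\rho\uparrow1$. If one queue runs $r\ge1$ times faster than the other, then $H$ is either $1/4$ or $\pi^{-1}\arctan\sqrt r$. The two values agree in the symmetric auction. The second holds for every $r$ when the placement range is one tick. Under one of the two rules, it also holds for every placement range once $r$ is large. In these cases the critical exponents vary continuously with the order rates.

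## Introduction

A *continuous double auction* forms prices out of two kinds of instructions. A *limit order* is an offer to buy (a *bid*) or to sell (an *ask*) at a stated price, and it waits in a *book*. A *market order* trades at once with the best offer on the other side. The waiting orders hold the price in place, because the price cannot pass a level until the orders stored there have been executed. One therefore expects price stability to depend on the ratio $\rho$ between the arrival rates of limit and market orders.

Radivojević, Anselmi and Scalas [1] examined this in a model where the numbers of asks and bids are independent $M/M/1$ queues. For $\rho<1$ the book empties repeatedly and the price wanders. For $\rho>1$ orders pile up. They observed a sharp change in simulated returns at $\rho=1$, and suggested that real markets operate not far from this threshold. Scalas, Rapallo and Radivojević [2] later solved the limit $\rho\to0$. They also found numerically that first-passage times start to grow when $\rho$ exceeds about $1/2$.

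The queues locate the transition, but the behaviour of the price there depends on the position of every order in the book. We show that, for equal loads and unbounded prices, a single exponent governs the price at the threshold and on the approach to it from the ergodic side. We also show that this exponent is not universal: for a placement range of one tick it takes every value in $[1/4,1/2)$ as the rates vary.

## Model

We use the model of [1] with prices in $\mathbb Z$, that is, without the barriers at $1$ and $N$. The auction opens with an empty book at price $P(0)=0$, and $P(t)$ is the price of the latest trade. Every order is for one share. Let $p_a$ be the lowest ask and $p_b$ the highest bid. There are four independent Poisson streams of events.

| event | rate | effect |
|---|---|---|
| limit ask | $\lambda_a=\rho$ | an ask is placed at $p_b+U$ |
| market buy | $\mu_b=1$ | the lowest ask, if any, is executed |
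| limit bid | $\lambda_b=\rho r$ | a bid is placed at $p_a-U$ |
| market sell | $\mu_a=r$ | the highest bid, if any, is executed |

The offsets $U$ are independent and uniform on $\{1,\dots,n\}$. The numbers $A(t)$ of asks and $B(t)$ of bids are independent $M/M/1$ queues with the same load $\rho$. The parameter $r$ is the ratio of their speeds. By mirror symmetry we may take $r\ge1$, and $r=1$ is the symmetric auction simulated in [1].

When a side is empty, a reference price stands in for its best quote. We call this price the *marker* of that side. Offsets from a marker are uniform on $\{0,\dots,n\}$. When the whole book is empty, [1] takes both markers equal to the last trade price. It does not specify the case in which only one side is empty, so we treat two completions.

* **Last-trade rule.** A marker always equals the last trade price.
* **Last-quote rule.** A marker keeps the price of the trade that emptied its side, except that a trade which empties the whole book resets both markers.

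In the queueing model of Cont and de Larrard [3], the queues are redrawn after each price change. Here the book remembers all its orders. The same is true of Maslov's model [4], in which orders are placed around the last trade and a Hurst exponent $1/4$ was observed numerically. For one-sided books, Simatos [5] found a coupling with a branching random walk, which Lakner, Reed and Simatos [6] used to obtain a diffusive limit when the mean offset is positive.

## Main results

Put
$$H_r=\frac1\pi\arctan\sqrt r .$$

**Theorem.** *Fix $n\ge1$, $r\ge1$ and one of the two rules. There is an exponent $H\in\{1/4,\,H_r\}$ with the following properties.*

*(a) If $\rho=1$, then as $t\to\infty$,*
$$\max_{s\le t}|P(s)|=t^{H+o(1)}\ \text{ almost surely},\qquad \operatorname{Var}P(t)=t^{2H+o(1)}.$$

*(b) If $0<\rho<1$, there is a constant $v=v(\rho)$ such that $(P(t)-vt)/\sqrt t$ converges in law to a centred normal variable. Its variance satisfies*
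$$\sigma^2(\rho)=(1-\rho)^{2-4H+o(1)}\qquad\text{as }\rho\uparrow1 .$$
*If $H>1/4$, then also $v(\rho)=(1-\rho)^{2-2H+o(1)}$.*

*(c) One has $H=H_r$ in each of the following cases:*

* *$r=1$, with any $n$ and either rule;*
* *$n=1$, with any $r\ge1$ and either rule;*
* *$r\ge r_0(n)$, with any $n$ and the last-quote rule, where $r_0(n)$ is a finite constant.*

In particular, the symmetric auction has $\sigma^2(\rho)=(1-\rho)^{1+o(1)}$. This agrees with the growth of first-passage times seen in [2].

The two possible exponents come from two mechanisms. While both sides are occupied, orders are placed from one another as in a critical branching random walk, which spreads over a distance of order at most $t^{1/4}$. When the ask side is empty, bids are placed from the top of the book, and this can push the price upwards. Most such pushes are later erased. About $t^{H_r}$ of them survive to time $t$.

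The proof first bounds the branching mechanism, then counts the surviving pushes by an exact formula, and then combines the two. Besides the branching viewpoint of [5], it uses several known ideas. The ancestry defined below is a discrete form of the coalescing flow of Le Jan and Raimond [7], and is related to the coalescent-walk processes of [8]. The exact formula is obtained by the boundary value method of Fayolle and Iasnogorodski [9]. The test functions in Lemmas 1 and 4 are modelled on those of [10] and [11].

Until the last subsection, $\rho=1$. Positive constants $c,C$ may depend on $n$, $r$ and auxiliary exponents, but not on the initial book. A probability is *negligible* if it decays faster than every power of the scale under discussion. We write $X\preceq t^\alpha$ if $\mathbb P(X>t^{\alpha+\delta})$ is negligible for every $\delta>0$.

We twice use the following consequence of the strong Markov property. If a count of successive stopping times in $[0,t]$ has mean at most $M\ge1$ from every initial state, then it exceeds $xM$ with probability at most $Ce^{-cx}$.

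### Comparison and ancestry

Call the orders and markers *entries*, and index them by rank. Entries on the bid side never exceed those on the ask side. For a given event and offset, the new ordered list is a nondecreasing function of the old one, and this function commutes with translations. We may therefore compare books driven by the same events, and we may allow entries equal to $\pm\infty$.

We define the *parent* of an entry by pretending that every new limit order becomes the best on its side.

* After a limit order, the parent of the best order on that side is the quote or marker from which the new order was placed.
* The parent of a marker that has just been set is the executed order.
* All other entries are matched with the surviving old ones, in order.

This is how prices would propagate if all offsets were zero. Ancestry depends only on the types of the events, and it preserves order. An entry equals $+\infty$, or $-\infty$, exactly when its ancestor does.

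We first study the *half-open* auction, which has infinitely many bids, so that only the ask side can empty. For this system we allow any $r>0$. For a sequence of $\ell$ events put
$$t=2+\ell/r,\qquad L=2+r+\ell,$$
and consider two comparison systems.

* In system $(+)$, all orders start at 0, and every marker is replaced by $+\infty$. Let $G^+$ be the largest finite price that occurs.
* In system $(-)$, finitely many of the highest entries start at 0, and the others at $-\infty$. Let $-G^-$ be the smallest finite price that occurs.

Let $\eta=1/4$ if $n\ge2$. If $n=1$, let $\eta$ be any number in $(0,1/4)$.

**Lemma 1.** *For all $x>0$,*
$$\mathbb P\big(G^\pm>x\sqrt r\,t^\eta\log^2L\big)\le Ce^{-cx}.$$
*Under the last-quote rule, the constants are uniform in $r\ge1$.*

*Proof.* The first $\ell$ events occur before time $t$ with probability at least $1/2$, independently of their types and offsets. It is therefore enough to work on the time interval $[0,t]$.

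Give a bid at price $p$ the coordinate $z=p+(n+1)/4$. Give an ask or marker the coordinate $z=p-(n+1)/4$. An order placed from a best quote then has the coordinate of that quote plus a symmetric variable $\xi$, distributed as $U-\mathbb EU$. In system $(-)$, change the sign of $z$.

Let $K=40n$ and $R\ge4K$, and divide time into stages. At the start of a stage, shift $z$ so that its record over finite entries is 0. The stage ends in an *advance* when a finite ask has $z>R-2K$ or a finite bid has $z>R-K$. It may end earlier at a *flag*, defined below. A stage moves the record by at most $R$.

For $n\ge2$, put
$$f(z)=\Big(\frac{Kz^+}{R(R-z)}\Big)^2 .$$
Give a finite bid the weight $w=f(z)/r$ and a finite ask the weight $w=\mathbb Ef(z+\xi)$. Let $\Pi=\prod(1+w)^{-1}$, with the product over finite orders, and let $\Phi=1-\Pi$.

Executions of the best ask, together with bids placed from it, give $\Phi$ a nonpositive drift. If the best bid is at $z$, its executions and the asks placed from it give a drift at most
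$$\Pi\Big(\frac{u}{1+u}-f(z)\Big),\qquad u=\mathbb Ef(z+\xi+\xi'),$$
by Jensen's inequality, where $\xi'$ is an independent copy of $\xi$. We have $0\le f''\le6K^2(R-z)^{-4}$, and $f\le1$ for $z\le R-K$. Hence
$$\frac u{1+u}-f(z)\le-\frac{f(z)^2}2+\frac{48n^2K^2}{(R-z)^4}.$$
The right side is nonpositive for $z\ge R/2$ and at most $CR^{-4}$ otherwise.

For $n=1$, take instead $f(z)=(z^+/R)^{1/\eta}$ and $\Phi=\sum w$. Since $\xi=0$, the corresponding drifts vanish.

It remains to treat bids placed from a finite marker, which occur only in system $(-)$. For both choices of $f$,
$$f(z+n)\le C_1f(z)+CR^{-1/\eta}\quad\text{for }z\le R-K,\qquad C_1=2^{1/\eta}.$$
Suppose there are $y$ finite bids. The marker's price is at least that of each of them, so the new coordinate exceeds each of theirs by at most $n$. The new bid thus raises $\Phi$ by at most $C_1\Phi/y+CR^{-1/\eta}/r$; for $n\geq2$ we use $\Pi\sum w\le\Phi$. Flag this event with probability $\min(1,C_1/y)$, and set $\Phi=0$ at a flag. The mean change of $\Phi$ is then at most $CR^{-1/\eta}/r$, and these events have rate $r$.

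In total, $\Phi$ starts at 0 and has drift at most $CR^{-1/\eta}$. At an advance, $\Phi\ge c$. Under the last-quote rule, a marker set during the stage is a former ask, so an advance is always made by an ask and this $c$ does not depend on $r$. Take $R=Ct^\eta$ with $C$ large. Each stage then ends in an advance within time $t$ with conditional probability at most $1/2$.

If $J$ is the number of flags by time $t$, it follows that the probability of having $J\le j$ and more than $4j$ stages is at most $Ce^{-cj}$. It now suffices to show that $\mathbb EJ\le C\sqrt r\log^2L$ from every initial state.

Let $(a,y)$ count the finite asks and bids. This pair is frozen while the best ask is $-\infty$, and we erase those periods. The remaining chain has the transitions

* $a\to a+1$ at rate $1_{y>0}$, and $a\to a-1$ at rate $1_{a>0}$;
* $y\to y+1$ at rate $r$, and $y\to y-1$ at rate $r1_{y>0}$.

It is killed at $(0,0)$, at rate at least 1, when the last finite entry disappears. At each state the total incoming rate is at most the total outgoing rate, killing included. Thus the counting measure is sub-invariant, and Nash's argument [12] applies as follows.

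If $u_s$ evolves under the semigroup or its adjoint, then
$$-\tfrac d{ds}\|u_s\|_2^2\ge\mathcal E(u_s),\qquad \mathcal E(u)=\|\nabla_au\|_2^2+r\|\nabla_yu\|_2^2 .$$
For $\|u\|_1\le1$ and $h>0$, the Poincaré inequality on rectangles with sides $\lceil\sqrt h\rceil$ and $\lceil\sqrt{rh}\rceil$ gives $\|u\|_2^2\le h\,\mathcal E(u)+1/(h\sqrt r)$. Hence $\|u\|_2^4\le4\mathcal E(u)/\sqrt r$, and the transition probabilities at time $s$ are at most $8/(s\sqrt r)$.

The mean time spent at any one state up to time $t$ is therefore at most $Cr^{-1/2}\log L$. The flag rate at $(0,y)$ is at most $Cr/(1+y)$. Summing over $y\le rt$ gives the required bound, since larger $y$ contribute at most $C$. ∎

### The exponent $H_r$

Consider a finite sequence of events that begins and ends with $A=0$. Reverse it, exchanging limit orders with executed market orders on each side. This preserves its probability. Seen backwards, the order flow is therefore again that of two critical queues.

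Follow the line of ancestors of a marker in this backward time.

* At the marker, the line waits for the trade that set it, and jumps to the order executed in that trade.
* From the best ask, it stays among the asks for one busy period of $A$, which lowers $A$ by one. It then jumps to the best bid.
* From the best bid, it stays among the bids for one busy period of the bid queue. It then jumps to the best ask if $A>0$, and to the marker if $A=0$.

The events traversed up to the first jump from a bid to the marker, read forwards, form a *block*. A block thus begins with a bid placed from the marker, and its final marker descends from its initial one.

Let $\tau_0$ be the time the line needs to reach the marker from the best bid when $A=0$. A busy period with unit rates has Laplace transform $\phi(s)=1+s/2-\sqrt{s+s^2/4}$. For $q>0$ put
$$\gamma=\phi(q),\qquad\psi=\phi\Big(\frac{q+2-2\cos\theta}r\Big),\qquad\omega(\theta)=\arctan\frac{\gamma\psi\sin\theta}{1-\gamma\psi\cos\theta}.$$

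**Lemma 2.** *One has*
$$1-\gamma\,\mathbb Ee^{-q\tau_0}=\exp\Big(-\frac1\pi\int_0^\pi\omega(\theta)\cot\frac\theta2\,d\theta\Big).\tag{1}$$
*Consequently $1-\mathbb Ee^{-q\tau_0}\asymp q^{H_r}$ as $q\to0$. Moreover, uniformly in large $r$,*
$$\mathbb P(\tau_0>u)\le Cr^{-1/2}u^{-0.45}\qquad(u\ge1).\tag{2}$$

*Proof.* Let $g(a)=\mathbb E\sum e^{-qs}$, summed over the times $s\le\tau_0$ at which the line leaves the bid side with $A=a$. Then $g$ is summable and $g(0)=\mathbb Ee^{-q\tau_0}$. The line enters the bid side with $A=a$ with discounted weight $1_{a=0}+\gamma g(a+1)$. The function $\cos((a+\frac12)\theta)$ is an eigenfunction of the generator of $A$, with eigenvalue $2\cos\theta-2$. Therefore
$$\sum_ag(a)\cos\big((a+\tfrac12)\theta\big)=\psi\sum_a\big[1_{a=0}+\gamma g(a+1)\big]\cos\big((a+\tfrac12)\theta\big).$$
Put $F(z)=1-\gamma g(0)+\gamma(1-z)\sum_ag(a)z^a$. After multiplication by $2\sin(\theta/2)$, the last equation becomes
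$$\operatorname{Im}\big[(1-\gamma\psi e^{-i\theta})F(e^{i\theta})\big]=0 .$$
The first factor has argument $\omega$, which is smooth, odd and periodic. Write $\omega=\sum_{k\ge1}c_k\sin k\theta$ and $\Omega(z)=\sum c_kz^k$. Then $Fe^\Omega$ is analytic in the unit disc, continuous on its closure and real on the circle. It is thus constant, equal to $F(0)=1$. Evaluating at $z=1$, and using $\int_0^\pi\sin k\theta\cot(\theta/2)\,d\theta=\pi$, gives (1).

Since $1-\phi(s)=\sqrt s+O(s)$, we have
$$\omega=O(\theta/\sqrt q)\ \ \text{for }\theta\le\sqrt q,\qquad\omega=\arctan\sqrt r+O(\theta+\sqrt q/\theta)\ \ \text{for }\theta\ge\sqrt q .$$
The exponent in (1) is therefore $H_r\log q+O(1)$. As $1-\gamma\le\sqrt q$ and $H_r<1/2$, the second claim follows.

For (2), let $q\le1$. If $\psi$ is replaced by 1, the right side of (1) equals $1-\gamma$. For $0\le s\le\gamma$,
$$0\le\partial_s\arctan\frac{s\sin\theta}{1-s\cos\theta}\le\frac{C\sin\theta}{q+\theta^2},$$
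and $1-\psi\le\sqrt{(q+\theta^2)/r}$. The replacement thus changes the exponent by an amount $\Delta\le Cr^{-1/2}\log(2/q)$. For large $r$ this gives
$$\gamma(1-g(0))=(1-\gamma)(e^\Delta-1)\le Cr^{-1/2}q^{0.45}.$$
Taking $q=1/u$ proves (2). ∎

In particular $\tau_0<\infty$, so the probabilities of all blocks sum to one. Let $\mathbb Q$ be the law of a sequence of independent blocks, and let $\ell_k$ be the number of events in the first $k$. A given sequence of $k$ blocks has the same probability under $\mathbb Q$ as under the auction started with $A=0$. For a property $E$ of $\ell$ consecutive events, it follows that
$$\mathbb Q(\ell_k=\ell,\ E)\le\mathbb P(E).\tag{3}$$

Under either rule, the duration of a block is $\tau_0$ plus an exponential time and at most one busy period. Its Laplace transform is therefore $g(0)+O(\sqrt q)$. Passing from durations to numbers of events and using Markov's inequality, we get
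$$\mathbb Q(\ell_k>\ell)\le Ck\ell^{-H_r},\qquad\mathbb Q(\ell_k\le\ell)\le e^{1-ck\ell^{-H_r}}.\tag{4}$$

### The gain per block

Start $k$ blocks with the marker at 0. Let $\overline D_k$ be the final marker when all bids start at 0, and $\underline D_k$ the final marker when they all start at $-\infty$. Any other initial bids give a value between these two. By comparison, $\overline D_k\ge0$, the sequence $\overline D$ is subadditive, and $\underline D$ is superadditive.

The two quantities are close. Let $G=\max(G^+,G^-)$ for these blocks, where in system $(-)$ only the marker starts at 0. Then
$$-G\le\underline D_k\le\overline D_k\le\underline D_k+2G.\tag{5}$$
To prove the last inequality, start with the marker at 0 and the bids at $-2G$. The descendants of the marker never die out, so they include every later marker. By induction on the events, they have the same prices as in $(-)$, while the other entries have the prices of $(+)$ lowered by $2G$. Indeed, the level $-G$ separates the two groups, so sorting never mixes them. The final marker is thus $\underline D_k$. By comparison it is at least $\overline D_k-2G$.

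Within one block, the line meets no marker between the first event and the setting of the final marker. So $\overline D_1$ is at most the value of $G^+$ for system $(+)$ started after the first event.

Lemma 1 and (3) give, for large $C$,
$$\mathbb Q\big(\ell_k=\ell,\ G>C\sqrt r\,t^\eta\log^3L\big)\le L^{-4},\tag{6}$$
and the same bound holds for $\overline D_1$ when $k=1$. Also $G\le n\ell$ always. Suppose $H_r>\eta$. By (4), these variables are then integrable, with $\mathbb EG\le Ck^{(\eta+\delta)/H_r}$ for small $\delta>0$. By (5) there is a common limit
$$S=\inf_k\frac{\mathbb E\overline D_k}k=\sup_k\frac{\mathbb E\underline D_k}k\ge0,$$
and
$$\mathbb E\overline D_k-Ck^{(\eta+\delta)/H_r}\le Sk\le\mathbb E\underline D_k+Ck^{(\eta+\delta)/H_r}.\tag{7}$$

We now define
$$H=H_r\ \text{ if }H_r>\eta\text{ and }S>0,\qquad H=\eta\ \text{ otherwise}.$$

**Lemma 3.** *In $\ell$ events of the half-open auction, from any book, the highest entry rises by $\preceq\ell^H$.*

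*Proof.* Under $\mathbb Q$, let $M=\max\{\overline D_k:\ell_k\le\ell\}$, with $\overline D_0=0$, and let $x=\ell^{H+\delta}$. We first show that $\mathbb Q(M>x)\le1/2$ for large $\ell$. By (4), we can choose $K=\lceil C\ell^{H_r}\rceil$ with $\mathbb Q(\ell_K\le\ell)\le1/4$.

If $H_r\le\eta$, then (4) and (6) give $K\,\mathbb E[\overline D_1;\ell_1\le\ell]\le C\ell^{\eta+\delta/2}$. Subadditivity and Markov's inequality then suffice.

If $H_r>\eta$, stop at the first $k\le K$ with $\overline D_k>x$, or at $K$ if there is none. The remaining blocks add at least an independent copy of $\underline D_{K-k}$. Thus, by (7),
$$x\,\mathbb Q\Big(\max_{k\le K}\overline D_k>x\Big)\le\mathbb E\overline D_K-\min_{0\le j\le K}\mathbb E\underline D_j\le C\ell^{H+\delta/2}.$$

Now restart, with all bids raised to the marker, each time the gain exceeds $x$. By Lemma 1 and (3), outside a negligible event no block completed within $\ell$ events gains more than $x$. Hence $\mathbb Q(M>2jx)\le2^{-j}$ up to a negligible term. This proves $M\preceq\ell^H$.

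Finally, take any entry in the auction, and cut its line of ancestors at the events where the line passes from a marker to a bid. The first and last pieces meet a marker only at their ends, so each gains $\preceq\ell^\eta$ relative to the highest entry at its start, by comparison with $(+)$. The middle piece is a sequence of $k$ blocks and gains at most $\overline D_k$. Such a sequence has no greater probability in the auction than under $\mathbb Q$. A union bound over the two cutting points and over $k$ completes the proof. ∎

**Lemma 4.** *One has $S>0$ if $n=1$ and $r\ge1$. Under the last-quote rule, $S>0$ also for every $n\ge2$ and all sufficiently large $r$.*

*Proof for $n=1$.* Start with no asks and all entries at 0. If $S=0$, Lemma 3 shows that the highest price in $\ell$ events is $\preceq\ell^\eta$ for every $\eta>0$. We show that this is false.

For a level $x\ge1$, let $a_x$ count the asks at prices $\ge x+1$, and let $y_x$ count the bids at prices $\ge x$. Away from $(0,0)$, the pair $(a_x,y_x)$ is either frozen or moves as the chain in Lemma 1. The only difference is that on $a_x=0$ the rate of $y\to y+1$ lies between $r/2$ and $r$.

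The linear function $a+3y/(2r)$ has drift $1/2$ on $y=0$ and at least $1/4$ on $a=0$. It is the real part of
$$\zeta=\Big(1-\frac{3i}{2\sqrt r}\Big)\Big(a+\frac{iy}{\sqrt r}\Big).$$
For small $\delta>0$, put $\varphi=(\operatorname{Re}\zeta^{1-\delta})^{1+\delta}$. This function is positive and homogeneous of degree $1-\delta^2$. By continuity in $\delta$, its first-order drift on both axes is at least $c|\zeta|^{-\delta^2}$. In the interior, $(\partial_a^2+r\partial_y^2)\varphi\ge c|\zeta|^{-1-\delta^2}$. These terms dominate the Taylor remainders outside a finite set. For large $C$, therefore, $\varphi^*=(\varphi-C)^+$ makes every $\varphi^*(a_x,y_x)$ a submartingale.

Fix $j$ with $\varphi^*(0,j)\ge1$. A trade that empties the ask side at price $x$ leaves level $x$ in the state $(0,0)$. With probability at least $c$, the next $j$ events are bids placed at $x$. Each such trade thus adds at least $c$, in mean, to the compensator of $\sum_x\varphi^*(a_x,y_x)$ within $j$ events. In $\ell$ events the mean number of these trades is at least $c\sqrt\ell$, and each event belongs to at most $j$ of the windows. Hence
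$$\mathbb E\sum_{x\ge1}\varphi^*(a_x,y_x)\ge c\sqrt\ell .$$
On the other hand, $a_x+y_x\le a_1+y_1\preceq\ell^{1/2}$, and the number of nonzero terms is $\preceq\ell^\eta$. For $\eta<\delta^2/2$ this is a contradiction.

*Proof for large $r$.* In this part, constants do not depend on $r$. We show that $\mathbb E\underline D_k>0$ for $k=n+1$.

Call the $k$ blocks *regular* if $A$ stays at 0 during each of their phases $\tau_0$. This fails with probability at most $k(1-\phi(1/r))\le kr^{-1/2}$. Regular blocks contain the first $k$ busy periods of the backward ask queue, separated by $k-1$ complete idle periods.

Read forwards, a busy period ends by setting the marker to its highest ask. This is at least its first ask, which is the best bid plus $U$. Before the first busy period, the best bid is at least $-n$.

For a complete idle period, consider an auxiliary book holding only the bids placed during that period. Let $W$ be the smallest offset left at its end, with $W=n$ if none is left. In regular blocks at least one is left, so by comparison the best bid is at least the marker minus $W$. For $i<n$, the auxiliary bids with offset at most $i$ form an $M/M/1$ queue with rates $r(i+1)/(n+1)$ and $r$. It runs for an independent exponential time of mean 1. As $r\to\infty$, therefore, $\mathbb P(W\le i)\to(i+1)/(n+1)$ and $\mathbb EW\to n/2$. All offsets are bounded, so
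$$\mathbb E[\underline D_k;\text{regular}]\ge k\frac{n+1}2-n-(k-1)\frac n2-o(1)=\frac12-o(1).$$

On irregular blocks we use $\underline D_k\ge-G^-$. Under the last-quote rule, $G^-\le n(1+\nu)$, where $\nu$ is the number of limit asks. Among $\ell$ events, $\nu$ is binomial with mean at most $t$. Together with (3) and (6), this gives
$$G^-\le C\min\big(t,\sqrt r\,t^{1/4}\big)\log^3L\le C(rt)^{0.41},\qquad t=2+\ell_k/r,$$
outside events that contribute at most $C\sum_\ell\ell L^{-4}=o(1)$ to the mean.

Let $\tau$ be the duration of the $k$ blocks. Given the events, it is a sum of $\ell_k$ exponentials of rate $2+2r$, so $t^{0.41}$ is at most $C$ times the conditional mean of $(1+\tau)^{0.41}$. Apart from the phases $\tau_0$, the time $\tau$ consists of exponential times and busy periods. These are independent of regularity and have bounded moments of order $0.41$. With (2) we obtain $\mathbb E[t^{0.41};\text{irregular}]\le Cr^{-1/2}$. Thus
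$$\mathbb E\underline D_k\ge\tfrac12-o(1)-Cr^{-0.09}>0$$
for large $r$. ∎

From now on $r\ge1$. The definition of $H$ and Lemma 4 show that $H\in\{1/4,H_r\}$ and that part (c) of the Theorem holds. It remains to prove (a) and (b).

### The auction with two finite sides

**Lemma 5.** *From any book, during $[0,t]$ the highest entry rises by $\preceq t^H$ and the lowest falls by $\preceq t^{1/4}$.*

*Proof.* Cut time into intervals, closing each at the first event by which both sides have been empty during it. Every completed interval contains either a visit of $(A,B)$ to the origin, or the start of a busy period of one queue during which the other queue vanishes.

The transition probabilities of $(A,B)$ at time $s$ are at most $C/(1+s)$. A busy period outlasts a time $u$ with probability at most $C/\sqrt{1+u}$. If it starts when the other queue has length $b$, it therefore sees a zero of that queue with probability at most $C/(1+b)$. Summing over $b$ and integrating over $s$, the mean number of intervals is at most $C\log^2t$. Their number is thus $\preceq1$.

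Within an interval, apart from its closing event, one side is never empty. If this is the bid side, the book is a half-open auction with the missing bids at $-\infty$, and Lemmas 3 and 1 give the two bounds. If it is the ask side, the book is the mirror image of a half-open auction with parameter $1/r$. Since $H_{1/r}\le1/4$, both extremes then move outwards by $\preceq t^{1/4}$. A closing event moves them outwards by at most $n$. Adding the contributions of the intervals proves the lemma. ∎

For the lower bounds, let $a^{(j)}$ be the $j$-th highest ask and $b_{(j)}$ the $j$-th lowest bid. Trades remove only the best orders. Hence $a^{(j)}$ cannot decrease while $A\ge j$, and $b_{(j)}$ cannot increase while $B\ge j$.

**Lemma 6.** *There is $c>0$ such that the following holds for large $m$, with $j=\lceil cm\rceil$. From any book with $\max(A,B)=m$, with probability at least $c$ there is a time $s\le2m^2$ at which*
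$$A,B\ge j,\qquad a^{(j)}-b_{(j)}\ge cm^{2H},$$
*and before which the book has not emptied and $\max(A,B)$ has not exceeded $4m$.*

*Proof.* Suppose first that $n\ge2$ and $H=1/4$. By Donsker's theorem, with probability at least $c$ the queues reach $[2m,3m]^2$ within time $m^2$, subject to the stated restrictions. Let $x_0$ be the best ask then, and let $R=\kappa\sqrt m$. Stop when the queues leave $(m,4m)^2$ or a best quote lies outside $[x_0-R,x_0+R]$.

With the coordinates of Lemma 1, unshifted, put $\chi(z)=\min\{(z-x_0)^2,(R+2n)^2\}$. The sum
$$\sum_{\rm asks}\chi(z)+\frac1r\sum_{\rm bids}\chi(z)$$
lies between 0 and $CmR^2$. Until we stop, it has drift $2\mathbb E\xi^2>0$. The mean stopping time is thus at most $C\kappa^2m^2$. For small $\kappa$, with probability at least $1/2$ we stop within time $m^2$ because of a quote. Since $a^{(m)}\ge x_0\ge b_{(m)}$ throughout, we then have $a^{(m)}-b_{(m)}\ge R$.

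In the remaining cases, $H=H_r>\eta$ and $S>0$. First bring the queues to $A=0$ and $B\in[2m,3m]$, again with probability at least $c$. Then run $\ell=\lfloor\kappa m^2\rfloor$ events of the half-open auction, with the missing bids at $-\infty$.

By (4) and the superadditive ergodic theorem, we can choose $K=\lfloor c\ell^H\rfloor$ so that
$$\mathbb Q\big(\ell_K\le\ell/2,\ \underline D_K\ge SK/2\big)\ge1/2 .$$
Call a step in $[\ell/2,\ell)$ *good* if the events leading up to it form $K$ blocks with $\underline D_K\ge SK/2$. At each step up to $\ell$, we have $A=0$ with probability at least $c/\sqrt\ell$. Summing over the starting point of the $K$ blocks, which is unique, shows that each step in $[\ell/2,\ell)$ is good with probability at least $c/\sqrt\ell$.

Colour the marker at every good step, and colour all its descendants. The coloured entries are the highest ones. Let $Z$ be the number of coloured asks plus $1/r$ times the number of coloured bids. Then $Z$ is a martingale with bounded increments, plus a constant times the number of steps spent with a coloured marker. After $\ell$ events, therefore, $\mathbb EZ\ge c\sqrt\ell$ and $\mathbb EZ^2\le C\ell$. By the Paley–Zygmund inequality, $Z\ge c\sqrt\ell$ with probability at least some $c_2>0$ that does not depend on $\kappa$.

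Choose $\kappa$ and $c_3>0$ so small that, outside an event of probability $c_2/2$, neither queue moves by $m$ and $A\ge c_3\sqrt\ell$ at the end. The half-open and true auctions then agree. Every marker is at least the current value of $b_{(m)}$, and hence at least its final value. A marker at a good step exceeds that final value by at least $SK/2$. By Lemma 1 and a union bound over steps, its descendants lose $\preceq\ell^\eta$. So the $c\sqrt\ell$ highest asks exceed $b_{(m)}$ by $c\ell^H$. The $\ell$ events take time at most $m^2$ outside a negligible event. ∎

The pair $(A,B)$ is a folded planar random walk. We use three standard estimates for it [13].

* From the origin, it reaches $\max(A,B)=m$ within time $m^2$, before returning, with probability at least $c/\log m$.
* From distance $O(k)$, it hits the origin within time $k^2$ with probability at least $c/\log k$.
* Its mean time at the origin up to time $k^2$ is $O(\log k)$.

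Let $\Theta$ be the time of the first return to the empty book.

**Lemma 7.** *Let $0<\delta<1/2$, let $m$ be large, and put $k=\lfloor m^{1-\delta}\rfloor$. For every $T\in[5m^2,6m^2]$ and every real $p$, with probability at least $m^{-4\delta}$,*
$$T-3k^2\le\Theta\le T,\qquad|P(\Theta)-p|\ge cm^{2H},\qquad|P(T)-p|\ge cm^{2H}.$$

*Proof.* With probability at least $c/\log m$, the state described in Lemma 6 is reached at a stopping time $s\le3m^2$ before $\Theta$. Suppose that $a^{(j)}(s)\ge p+cm^{2H}/2$. Otherwise $b_{(j)}(s)\le p-cm^{2H}/2$, and we use the mirror argument.

Call a time $u\in[T-3k^2,T-2k^2]$ *clean* if
$$B(u)=0,\qquad A(u)=\min_{[s,u]}A\in[1,k].$$
By the reflection principle and the local limit theorem, $\mathbb P(A(u)=\min_{[s,u]}A=i)\ge cm^{-2}$ for $1\le i\le k$. Also $\mathbb P(B(u)=0)\ge c/m$. The mean amount of clean time is thus at least $c(k/m)^3$. The pair $(A-\min A,B)$ is again a pair of critical queues, so the mean amount following the first clean time is $O(\log k)$. A clean time therefore exists with probability at least $c(k/m)^3/\log k$.

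At the first clean time, every ask is at least $a^{(j)}(s)$. With probability at least $c$, the next event comes within unit time and is a limit bid, which removes the bid marker. All entries are then at least $a^{(j)}(s)-n$. With probability at least $c/\log k$, the book empties within a further time $k^2$. By Lemma 5, up to time $T$ the extreme entries move outwards by $\preceq k^{2H}$, which is $o(m^{2H})$. The product of these probabilities exceeds $m^{-4\delta}$. ∎

### Proof of the Theorem

*Part (a).* A trade price is the price of an entry, and $|P(t)|$ is at most $n$ times the number of events. Lemma 5 therefore gives both upper bounds, using the Borel–Cantelli lemma for the first. Lemma 7 with $p=\mathbb EP(T)$ gives the lower bound on the variance.

For the almost sure lower bound, apply Lemma 6 when $\max(A,B)$ first equals $m$, for each power $m$ of 8. Each trial is decided before the next begins. Outside an event of probability $O(t^{-c\delta})$, three things hold:

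* some trial with $t^{1/2-\delta}\le m\le t^{1/2}$ succeeds;
* these trials are over by time $t^{1+\delta}$;
* each queue vanishes during $[t^{1+\delta},t^{1+2\delta}]$.

Two orders at distance at least $ct^{H(1-2\delta)}$ have then been executed by time $t^{1+2\delta}$. The Borel–Cantelli lemma along $t=2^i$ completes (a).

*Part (b).* Put $\varepsilon=1-\rho$ and $m=\lfloor1/\varepsilon\rfloor$. The auction regenerates, up to a translation, whenever the book empties. The stationary probability of the empty book is $\varepsilon^2$, so
$$\mathbb E\Theta=\frac1{\rho(1+r)\varepsilon^2}.$$
For fixed $\rho<1$, the length of a cycle and its number of events have all moments. With $Y=P(\Theta)$, the central limit theorem for regenerative processes [14] gives the normal limit, with
$$v=\frac{\mathbb EY}{\mathbb E\Theta},\qquad\sigma^2=\frac{\mathbb E(Y-v\Theta)^2}{\mathbb E\Theta}.\tag{8}$$

On $[0,t]$, the density of the law $\mathbb P_\rho$ with respect to the critical law $\mathbb P_1$ is $\rho^\nu e^{\varepsilon(1+r)t}$, where $\nu$ is the number of limit orders. For small $\varepsilon$ and events $E$ determined by time $6m^2$, the Cauchy–Schwarz inequality yields
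$$c\,\mathbb P_1(E)^2\le\mathbb P_\rho(E)\le C\,\mathbb P_1(E)^{1/2}.\tag{9}$$

Under $\mathbb P_\rho$, the function $V=\cosh(\varepsilon A/2)+\cosh(\varepsilon B/2)$ has drift at most $\varepsilon^2(C-cV)$. Starting in $\{A,B\le Cm\}$, the first visit to this set after time $m^2$ therefore has an exponential tail on the scale $m^2$. By (9), each such round empties the book with probability at least $c/\log^2m$. Thus $\Theta$ has an exponential tail on the scale $m^2\log^2m$.

By (9), Lemma 5 holds under $\mathbb P_\rho$ on each successive time interval of length $m^2$. Hence
$$Y^+\preceq m^{2H},\qquad Y^-\preceq m^{1/2},$$
with the corresponding bounds on moments. From (8) we get $|v|\le m^{2H-2+o(1)}$ and $\sigma^2\le m^{4H-2+o(1)}$.

Now apply Lemma 7 with $T=5m^2$ and $p=vT$, and note that $|v|k^2=o(m^{2H})$. By (9),
$$\mathbb P_\rho\big(|Y-v\Theta|\ge cm^{2H}\big)\ge cm^{-8\delta}.$$
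Since $\delta$ is arbitrary, $\sigma^2\ge m^{4H-2-o(1)}$.

The choice $p=0$ gives $\mathbb E|Y|\ge m^{2H-o(1)}$ in the same way. If $H>1/4$, then $\mathbb EY^-$ is of smaller order, so $v=m^{2H-2+o(1)}$. ∎

## Conclusions

For equal loads and unbounded prices, the long-run volatility of this auction vanishes continuously as $\rho\uparrow1$, and the price at the threshold is subdiffusive. In the symmetric auction the exponent is $1/4$ for every placement range. For a one-tick range, any difference in speed between the two sides changes the exponent to $\pi^{-1}\arctan\sqrt r$. Under the last-quote rule, a large enough difference does so for every range. The change is produced at the moments when one side of the book is empty, although these occupy a vanishing fraction of the time at $\rho=1$.

Two questions remain open. For $n\ge2$ and $r>1$, outside the cases in part (c), we have not decided between the two possible exponents. The proof shows that $H=H_r$ there exactly when $\mathbb E\underline D_k>0$ for some $k$. We have also not determined the factors hidden in the $o(1)$ terms, so logarithmic corrections are not excluded.
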